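\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\K}{\mathbf{K}\,}
\newcommand{\M}{\mathbf{M}\,}
\newcommand{\N}{\mathbf{N}}
\newcommand{\no}{\mathit{not}\ }
\newcommand{\ar}{\leftarrow}
\newcommand{\lr}{\leftrightarrow}
\newcommand{\Sem}{\mathcal{S}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\AS}{\mathit{AS}}
\newcommand{\Atoms}{\mathit{Atoms}}
\newcommand{\Def}{\mathit{Def}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{property}{Property}[section]

\title{Epistemic Logic Programs:\\ which semantics can be split top-down?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Epistemic Logic Programs (ELPs) add to Answer Set Programming (ASP) an operator $\mathbf K$ that inspects the answer sets of the program itself. Their many semantics disagree on whether the upper part of a program may discard answer sets of the lower part. Costantini and Formisano proposed a top-down form of splitting that allows this, and asked which semantics enjoy it. We show that their formulation needs a correction. We then answer the question for the corrected property, for finite ground programs, and for all semantics that obey three laws taken from ASP: agreement with ASP on objective programs, replacement of strongly equivalent objective rules, and invariance under auxiliary atoms defined by guess and check. We prove that: (i) every such semantics that splits top-down coincides, on all \emph{tight} programs (those without positive recursion through $\mathbf K$), with one of exactly four reduct-based semantics; (ii) two of these are the known semantics G91 and K15, and two programs of two rules each decide which case applies; (iii) if moreover $\mathbf K$ distributes over conjunction, and a literal $\K a$ required by a constraint may be replaced by $a$ elsewhere, then the semantics is K15 on \emph{all} programs. None of the hypotheses asks that the semantics be defined by a reduct or a fixpoint.
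\end{abstract}

\section{Introduction}

Epistemic Logic Programs (ELPs, or simply \emph{programs}) originate with \citet{Gelfond91}. They enrich Answer Set Programming (ASP) with literals $\K \ell$, stating that $\ell$ holds in all the answer sets under consideration. A program is interpreted by its \emph{world views}, each of which is a collection of answer sets. There is no agreement on how world views should be defined. Among the proposals are G91 \citep{Gelfond91}, G11 \citep{Gelfond11}, K15 \citep{Kahl15}, S16 \citep{ShenEiter16} and FAEEL \citep{Cabalar20}; see \citet{Survey22} for a survey.

To compare the proposals by principles, \citet{Cabalar21} introduced the \emph{Epistemic Splitting Property} (ESP), modeled on the splitting theorem of \citet{LifTur94}; an earlier splitting theorem for G91 is due to \citet{Watson00}. Under ESP, a ``top'' that refers to a ``bottom'' only through $\mathbf K$ merely queries the world views of that bottom. G91 and FAEEL satisfy ESP, whereas G11, K15 and S16 do not. \citet[Th.~7]{Fandinno19} proved that all semantics that extend ASP and satisfy ESP agree on epistemically stratified programs.

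Other authors find ESP too strong \citep{ShenEiter20}: as in ASP, a constraint in the top should be able to discard answer sets of the bottom. \citet{CF23} gave this position a modularity principle of its own. In their \emph{top-down} splitting, the top is analyzed first, independently of any bottom, and each of its world views comes with requirements that are passed downwards. They stated that K15 satisfies this principle, and left open which other semantics do.

In this paper we show that the principle leaves very little freedom. We first correct its formulation, because the original one can produce world views that violate rules of the program. The corrected property is ESP with a single relaxation: the top may send objective constraints of its choice to the bottom. We then consider an arbitrary semantics that has this property and obeys three basic laws of ASP (Section~\ref{properties}), and prove that:
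\begin{itemize}
\item[(i)] on tight programs it is one of exactly four semantics, namely G91, K15 and two variants of them (Theorem~\ref{main});
\item[(ii)] if it does not accept $\{\{q\}\}$ as a world view of $\{p\,|\,q,\ \bot\ar\K p\}$, then on tight programs it is K15 or G91, according to whether $\{p\,|\,q,\ \bot\ar\no\K p\}$ has a world view or not (Corollary~\ref{dichotomy});
\item[(iii)] if it prunes answer sets in the latter program, where pruning is needed, then it also prunes in a program where it is not (Corollary~\ref{nominimal});
\item[(iv)] if it also satisfies distribution of $\mathbf K$ over conjunction and a weak form of the \emph{top-down influence} of Costantini and Formisano, then it is K15 on all programs (Theorem~\ref{k15}).
\end{itemize}
Tight programs include the stratified ones, and may contain arbitrary cycles through $\no\mathbf K$. A principle about acyclic cuts thus fixes the meaning of programs that have no such cut. The closest earlier result is Fandinno's theorem, which needs fewer laws but assumes ESP and concerns stratified programs. To our knowledge, (iv) is the first characterization of K15 by abstract properties. Characterizing a semantics by the transformations that it respects is a method familiar from \citet{BrassDix97}.

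Sections~\ref{asp} and~\ref{elps} fix the notation for ASP and ELPs, and Section~\ref{properties} states the laws. Section~\ref{observations} motivates the corrected property, which is defined in Section~\ref{proposal}. Section~\ref{results} proves the two theorems and examines their hypotheses. Section~\ref{conclusions} concludes.

\section{Answer Set Programming}\label{asp}

We fix a countably infinite set of atoms. All programs are finite and ground. An \emph{objective literal} is $\top$, $\bot$, $a$, $\no a$ or $\no\no a$, where $a$ is an atom. We identify $\no\top$ with $\bot$, $\no\bot$ with $\top$, and three negations with one. An \emph{objective program} is a set of rules
\[ a_1\,|\,\cdots\,|\,a_g \ar L_1,\ldots,L_n \]
where the $a_i$ are atoms and the $L_j$ are objective literals. If $g=0$, the head is written $\bot$ and the rule is a \emph{constraint}. The rule $a\ar\no\no a$ is the \emph{choice rule} for $a$.

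An \emph{interpretation} $I$ is a finite set of atoms. The reduct $P^I$ replaces each literal of $P$ that begins with \emph{not} by its truth value in $I$, and $I$ is an \emph{answer set} of $P$ if it is a minimal model of $P^I$ \citep{GelLif88}. We write $\AS(P)$ for the set of answer sets.

Programs $P$ and $Q$ are \emph{strongly equivalent} if $\AS(P\cup R)=\AS(Q\cup R)$ for every objective $R$. This is the same as equivalence in the logic of here-and-there, HT \citep{LPV01}. In particular, adding to $P$ a constraint that follows classically from $P$ yields a strongly equivalent program.

The \emph{positive dependency graph} has an edge from $h$ to $a$ whenever some rule has $h$ in its head and the atom $a$ as a body literal. A body literal $a$ of a rule $r$ is \emph{recursive} if a path, possibly of length zero, leads from $a$ to a head atom of $r$. All other body literals are non-recursive.

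We need three standard facts.

\begin{proposition}\label{facts}
Let $P$ and $Q$ be objective programs.
\begin{itemize}
\item[(a)] Suppose that $U\supseteq\Atoms(P)$ contains no head atom of $Q$. Let $Q(I)$ result from $Q$ by replacing the atoms of $U$ by their truth values in $I$. Then
\[ \AS(P\cup Q)=\{I\cup J\mid I\in\AS(P),\ J\in\AS(Q(I))\}. \]
\item[(b)] Let $P'$ result from $P$ by replacing some non-recursive body literals by their truth values in $I$. Then $I\in\AS(P)$ iff $I\in\AS(P')$.
\item[(c)] Let $b,c$ be distinct atoms not in $P$. Let $\Delta$ consist of objective rules with head $b$ or $c$ whose bodies contain neither atom, and let $\beta_b,\beta_c$ be the disjunctions of the respective bodies. Let $P'$ be $P$, or result from $P$ by replacing a body atom that is HT-equivalent to $\beta_b\wedge\beta_c$ by the pair $b,c$. Then the answer sets of $P'\cup\Delta$ are those of $P$, extended by giving $b,c$ the truth values of $\beta_b,\beta_c$.
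\end{itemize}
\end{proposition}

\begin{proof}
Item (a) is the splitting theorem \citep{LifTur94}. Item (c) follows from the lemma on explicit definitions and the completion lemma of \citet{Ferraris05}. Item (b) is a form of the theorem on double negations of \citet{FLLP09}, and we recall the argument.

$I$ is a model of both reducts or of neither; assume of both. A subset of $I$ that satisfies $P'^I$ satisfies $P^I$, which gives one direction. For the other, let $J\subsetneq I$ satisfy $P^I$. Among the strongly connected components that meet $I\setminus J$, choose one, $Z$, from which no other is reachable. Put $Y=Z\cap(I\setminus J)$, and suppose that $I\setminus Y$ violates a rule of $P'^I$. The head of that rule meets $Y$ and is false in $J$. Hence the corresponding rule of $P^I$ has a body atom $a\in I\setminus J$. By the choice of $Z$ we have $a\in Y$. So $a$ is recursive and has not been replaced, and the body is false in $I\setminus Y$, a contradiction. Thus $I\setminus Y$ satisfies $P'^I$.
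\end{proof}

\section{Epistemic Logic Programs}\label{elps}

A \emph{simple literal} $\ell$ is $a$ or $\no a$. A \emph{subjective atom} has the form $\K\ell$, and a \emph{subjective literal} is $\K\ell$ or $\no\K\ell$. We abbreviate $\no\K\no a$ by $\M a$. An ELP is a set of rules whose bodies may contain both objective and subjective literals. The \emph{complement} $\overline L$ of a literal $L$ is $L'$ if $L=\no L'$, and is $\no L$ otherwise.

A \emph{view} is a finite nonempty set $W$ of interpretations. It is \emph{over} $X$ if its members are subsets of $X$. We put
\[ W|_X=\{I\cap X\mid I\in W\},\qquad W\sqcup W'=\{I\cup J\mid I\in W,\ J\in W'\}. \]
A simple literal is \emph{true throughout} $W$, \emph{false throughout} $W$, or else \emph{undecided} in $W$. At a member $I$ of $W$, objective literals are evaluated in $I$, and $\K\ell$ is true iff $\ell$ is true throughout $W$.

\begin{definition}[Semantics]
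A \emph{semantics} is a function $\Sem$ that assigns to each program $\Pi$ a set $\Sem(\Pi)$ of views over $\Atoms(\Pi)$, called its \emph{world views}, and that commutes with permutations of the atoms.
\end{definition}

\begin{definition}[The semantics $\R_{uv}$]\label{four}
For $u,v\in\{0,1\}$, the reduct $\Pi^W_{uv}$ replaces every occurrence of $\K\ell$, also under \emph{not}, according to the following table.
\[
\begin{array}{l|ccc}
 & \ell\text{ true throughout }W & \ell\text{ false throughout }W & \ell\text{ undecided}\\ \hline
\R_{00}\ (\text{G91}) & \top & \bot & \bot\\
\R_{10}\ (\text{K15}) & \ell & \bot & \bot\\
\R_{01} & \top & \ell & \bot\\
\R_{11} & \ell & \ell & \bot
\end{array}
\]
A view $W$ belongs to $\R_{uv}(\Pi)$ iff $W=\AS(\Pi^W_{uv})$.
\end{definition}

We omit the subscripts of the reduct when they are clear. In all four cases, a subjective literal and its replacement have the same value at every member of $W$. The first two rows are the usual definitions of G91 and K15. They parallel the autoepistemic logic of \citet{Moore85} and its reflexive variant \citep{Schwarz92}; see \citet{Survey22} and \citet{Su21}.

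We extend the positive dependency graph and the notion of recursive literal to ELPs by treating a body literal $\K a$ like the body literal $a$. Thus $\K\no a$, $\no\K\ell$, and all literals in constraints are non-recursive.

\begin{definition}[Tight program]
A program is \emph{tight} if none of its subjective literals is recursive.
\end{definition}

Positive cycles among objective literals are allowed. Every epistemically stratified program \citep[Def.~6]{Cabalar21} is tight, since the level of an atom never increases along an edge and decreases along an edge that comes from $\K a$.

\section{Epistemic Logic Programs: Basic Laws and Splitting}\label{properties}

The first two laws say that objective rules mean what they mean in ASP. The first is taken from \citet{Cabalar21}.

\begin{property}[Supra-ASP]\label{supra}
For every objective program $P$, $\Sem(P)=\{\AS(P)\}$ if $\AS(P)\neq\emptyset$, and $\Sem(P)=\emptyset$ otherwise.
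\end{property}

\begin{property}[Objective Replacement]
If the objective programs $P$ and $Q$ are strongly equivalent, then $\Sem(\Pi\cup P)=\Sem(\Pi\cup Q)$ for every program $\Pi$.
\end{property}

The third law concerns auxiliary atoms. It is suggested by the \emph{detached version} of a program in \citet{CF23}, where subjective literals are replaced by guessed atoms. For a conjunction $\beta$ of literals, let
\[
\Def(d,\beta)=\{d\ar\no\no d\}\ \cup\ \{\bot\ar\no d,\beta\}\ \cup\ \{\bot\ar d,\overline L\mid L\text{ in }\beta\}.
\]
This program guesses $d$ and checks $d\lr\beta$. We write $W[d:=\beta]$ for the result of adding $d$ to those members of $W$ at which $\beta$ is true. For objective $\beta$, we use $I[d:=\beta]$ in the same way.

\begin{property}[Detachment]\label{det}
Let $d$ occur neither in $\Pi$ nor in $\beta$. Let $\Pi'$ be $\Pi$ or, when $\beta$ is a single simple literal or subjective atom, a program obtained by replacing some occurrences of $\beta$ by $d$ within non-recursive subjective literals of $\Pi$. Then
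\[ \Sem(\Pi'\cup\Def(d,\beta))=\{W[d:=\beta]\mid W\in\Sem(\Pi)\}. \]
\end{property}

So an unused definition is harmless, and outside positive cycles one may name either $\K\ell$ or its argument. The analogous law for objective literals holds in ASP by Proposition~\ref{facts}(a,b). We call Properties~\ref{supra}--\ref{det} the \emph{basic laws}.

We describe epistemic splittings from the side of the top, which is meant to be reused with many bottoms.

\begin{definition}[Top and bottom]
A \emph{top} is a pair $(T,X)$, where $T$ is a program and the \emph{interface} $X$ is a finite set of atoms, none of which occurs in $T$ outside subjective literals. The other atoms of $T$ are \emph{local}. A \emph{bottom} for it is a program $B$, disjoint from $T$, that contains no local atom. For a view $V$ over $X$, the program $T[V]$ results from $T$ by replacing each subjective atom over $X$ by its truth value in $V$.
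\end{definition}

The pairs $\langle B,T\rangle$ so obtained are the epistemic splittings of \citet{Cabalar21}, and their property reads as follows.

\begin{property}[Epistemic Splitting Property (ESP)]
For every top $(T,X)$ and every bottom $B$,
\[ \Sem(B\cup T)=\{W_B\sqcup W_T\mid W_B\in\Sem(B),\ W_T\in\Sem(T[W_B|_X])\}. \]
\end{property}

\section{Observations}\label{observations}

Consider the two programs
\[ \Pi_0=\{p\,|\,q,\ \ \bot\ar\no\K p\},\qquad \Pi_1=\{p\,|\,q,\ \ \bot\ar\K p\}. \]
Under $\R_{uv}$, the program $\Pi_0$ has the single world view $\{\{p\}\}$ if $u=1$, and none if $u=0$. The program $\Pi_1$ always has the world view $\{\{p\},\{q\}\}$, and it has $\{\{q\}\}$ as well iff $v=1$. Hence the four semantics already differ on these two tight programs.

$\Pi_0$ is the central example in the debate on ESP. \citet{CF23} obtain its world view $\{\{p\}\}$ as follows. The top requires $\K p$. The bottom is \emph{tailored} by replacing the required literal $\K p$ by $p$. One then takes a subset of a world view of the tailored bottom that meets the requirement.

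Taking a subset can, however, change the subjective literals of the bottom itself. Consider
\[
\begin{array}{ll}
p\,|\,q & (r1)\\
t\ar p & (r2)\\
s\ar\K t & (r3)\\
\bot\ar\no\K p & (C)
\end{array}
\]
with bottom (r1)--(r3) and top (C). Tailoring has no effect. The only K15 world view of the bottom is $\{\{p,t\},\{q\}\}$, and its only nonempty subset that satisfies $\K p$ is $\{\{p,t\}\}$. This view violates (r3); the K15 world view of the program is $\{\{p,t,s\}\}$. So the theorem on K15 in \citet[Sect.~7]{CF23} does not hold as stated.

The example also suggests the remedy. The top should hand the constraint $\bot\ar\no p$ to the bottom \emph{before} the bottom is solved. For an objective bottom, this still amounts to selecting a subset of its answer sets.

\section{Our Proposal}\label{proposal}

\subsection{Top-down Splitting by Filters (TDF)}

We do not prescribe which constraints the top sends. We only ask that they concern the interface and be chosen without knowing the bottom.

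\begin{property}[Top-down Splitting by Filters (TDF)]
For every top $(T,X)$, every view $V$ over $X$ and every $W_T\in\Sem(T[V])$, there is a set $C(V,W_T)$ of objective constraints over $X$, satisfied by all members of $V$, such that for every bottom $B$
\[
\Sem(B\cup T)=\left\{W_B\sqcup W_T\ \middle|\
\begin{array}{l}
V\text{ is a view over }X,\quad W_T\in\Sem(T[V]),\\
W_B\in\Sem(B\cup C(V,W_T)),\quad W_B|_X=V
\end{array}\right\}.
\]
We call $C(V,W_T)$ a \emph{filter}.
\end{property}

ESP is the case where all filters are empty. One could give the top more power, by letting it send arbitrary rules or tailor the bottom. Under the basic laws, this admits no further semantics.

\begin{proposition}[Stronger forms of influence]
Let $\Sem$ satisfy the basic laws and the variant of TDF in which $B\cup C(V,W_T)$ is replaced by $B^*\cup Q(V,W_T)$. Here $Q(V,W_T)$ is any objective program over $X$ that is classically satisfied by the members of $V$, and $B^*$ results from $B$ by any rewriting of its subjective literals over $X$. Then $\Sem$ satisfies TDF.
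\end{proposition}

\begin{proof}
Given $(T,X)$, fix a copy $X'$ of $X$ disjoint from $X\cup\Atoms(T)$. Let $T'$ and $V'$ be the corresponding copies of $T$ and $V$, so that $T'[V']=T[V]$. Let $Q'$ be the program sent by $(T',X')$ for $V'$ and $W_T$. Choose constraints $C=C(V,W_T)$ over $X$ whose primed copy has the same classical models as $Q'$.

Let $B$ be a bottom. By renaming we may assume that it avoids $X'$. Put $B'=B\cup\bigcup_{x\in X}\Def(x',x)$. In $B\cup T$, no path leads from $X$ to a local atom, so the subjective literals of $T$ over $X$ are non-recursive. By Detachment, the world views of $B'\cup T'$ are those of $B\cup T$, with each $x'$ copying $x$.

No subjective literal of $B'$ is over $X'$, so rewriting leaves $B'$ unchanged. In the presence of choice rules for all its atoms, $Q'$ is strongly equivalent to constraints with the same classical models. Since $B'$ also enforces $x'\lr x$, we get $\Sem(B'\cup Q')=\Sem(B'\cup C)$. By Detachment, these are the world views of $B\cup C$, with each $x'$ copying $x$. Erasing $X'$ from the assumed equation for $B'\cup T'$ gives TDF.
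\end{proof}

\subsection{Four Semantics that Satisfy TDF}

\begin{proposition}\label{exist}
Each $\R_{uv}$ satisfies the basic laws and TDF.
\end{proposition}

\begin{proof}
Supra-ASP and Objective Replacement hold because the reduct leaves objective rules unchanged.

\emph{Detachment.} Let $W$ be any view in which $d$ does not occur, and let $W'=W[d:=\beta]$. We claim that
\begin{equation}\label{detred}
\AS\big((\Pi'\cup\Def(d,\beta))^{W'}\big)=\{I[d:=\beta^W]\mid I\in\AS(\Pi^W)\}.
\end{equation}
The programs $\Pi^W$ and $\Pi'^{W'}$ differ only in body literals that are non-recursive in the respective programs, since no edge leaves $d$. Corresponding literals have the same value in every interpretation that satisfies $d\lr\beta^W$. This is immediate if $\beta$ is a subjective atom. If $\beta$ is a simple literal, it holds because $d$ in $W'$ and $\beta$ in $W$ fall in the same column of Definition~\ref{four}. The reduct of $\Def(d,\beta)$ enforces $d\lr\beta^W$. So by Proposition~\ref{facts}(b) we may replace $\Pi'^{W'}$ by $\Pi^W$ on the left of (\ref{detred}), and Proposition~\ref{facts}(a) gives the claim.

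The map $I\mapsto I[d:=\beta^W]$ is injective and sends $W$ onto $W'$. Hence $W$ is a world view of $\Pi$ iff $W'$ is one of $\Pi'\cup\Def(d,\beta)$. Every world view of the latter program satisfies $d\lr\beta$ at each member, and so has the form $W'$.

\emph{TDF.} Let $Y$ be the set of local atoms of $(T,X)$. For views $V$ over $X$ and $W_T$ over $Y$, put $Q=T^{V\sqcup W_T}$. For $s\subseteq X$, let $Q(s)$ be $Q$ with the atoms of $X$ evaluated in $s$. Let $C(V,W_T)$ admit exactly those $s$ with $\AS(Q(s))\neq\emptyset$. For $s\in V$ we have $Q(s)=T[V]^{W_T}$. So the filter admits all of $V$ whenever $W_T\in\R_{uv}(T[V])$.

Let $B$ be a bottom and $U=\Atoms(B)\cup X$. Let $W$ be a view over $U\cup Y$, with projections $W_B=W|_U$, $W_T=W|_Y$ and $V=W|_X$. By Proposition~\ref{facts}(a),
\begin{equation}\label{splitred}
\AS((B\cup T)^W)=\{I\cup J\mid I\in\AS(B^{W_B}\cup C(V,W_T)),\ J\in\AS(Q(I\cap X))\}.
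\end{equation}
Suppose that this set is $W$. Projecting it on $U$ gives $W_B\in\R_{uv}(B\cup C(V,W_T))$. Each $I\in W_B$ has $I\cap X\in V$, so $W=W_B\sqcup\AS(T[V]^{W_T})$. Projecting on $Y$ now gives $W_T\in\R_{uv}(T[V])$ and $W=W_B\sqcup W_T$. Conversely, if these three conditions hold, the right side of (\ref{splitred}) is $W$.
\end{proof}

\section{Main Results}\label{results}

\subsection{The Classification}

We now prove a converse of Proposition~\ref{exist}. Throughout this subsection, $\Sem$ satisfies the basic laws and TDF. The plan is to fix a view $W$ and study the constraints that can be added to \emph{any} program without affecting whether $W$ is a world view. We will find that these constraints force each subjective atom to equal its replacement in one row of Definition~\ref{four}.

A \emph{formula} is a Boolean combination of atoms and subjective atoms, the latter being treated as further propositional letters. Every set of constraints expresses a formula, and every formula is expressed by a set of constraints.

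\begin{proposition}\label{flat}
If two sets $C_1,C_2$ of constraints express propositionally equivalent formulas, then $\Sem(\Pi\cup C_1)=\Sem(\Pi\cup C_2)$ for every $\Pi$.
\end{proposition}

\begin{proof}
Moving the constraints of $\Pi$ into both sets, we may assume that $\Pi$ has none. For each subjective atom $\K\ell$ of $C_1\cup C_2$, add to both programs $\Def(d,\K\ell)$ with a fresh $d$, and replace $\K\ell$ by $d$ in $C_1$ and $C_2$. The two sets become objective and classically equivalent, so the new programs have the same world views. By Detachment, erasing the fresh atoms gives the claim.
\end{proof}

We may therefore write $\Pi+\varphi$ for $\Pi$ together with any constraints that express $\varphi$. By padding bodies with $\top$, we can always assume that the constraints of $\Pi$ differ from those being added. We write $\Pi\sim_W\Pi'$ if $W$ is a world view of both programs or of neither.

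\begin{definition}[Consequence at a view]
For formulas $\varphi$ and $\psi$, we write $\varphi\vdash_W\psi$ if $\Pi+\varphi\sim_W\Pi+(\varphi\wedge\psi)$ for every program $\Pi$. We write $\vdash_W\psi$ when $\varphi$ is $\top$.
\end{definition}

\begin{proposition}\label{rules}
For every view $W$, the following hold.
\begin{itemize}
\item[(a)] The relation $\vdash_W$ contains propositional consequence. If $\varphi\vdash_W\psi$, then $\varphi\wedge\chi\vdash_W\psi$. If $\varphi\vdash_W\psi$ and $\varphi\wedge\psi\vdash_W\chi$, then $\varphi\vdash_W\chi$.
\item[(b)] (Congruence.) For simple literals $\ell$ and $m$, $\ (\ell\lr m)\vdash_W(\K\ell\lr\K m)$.
\item[(c)] (Discharge.) Let the conjunction of literals $\beta$ be false at every member of $W$. If $\varphi\wedge(d\lr\beta)\vdash_W\psi$ for all but finitely many atoms $d$, then $\varphi\vdash_W\psi$.
\end{itemize}
\end{proposition}

\begin{proof}
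(a) The first statement is Proposition~\ref{flat}. For the second, use the program $\Pi+\chi$. For the third,
\[ \Pi+\varphi\ \sim_W\ \Pi+(\varphi\wedge\psi)\ \sim_W\ \Pi+(\varphi\wedge\psi\wedge\chi)\ \sim_W\ \Pi+(\varphi\wedge\chi). \]

(b) Let $\Gamma=\Pi+(\ell\lr m)$, let $d$ be fresh, and let $\Gamma'=\Gamma+(\K d\lr\K m)$. By Proposition~\ref{flat}, $\Gamma'\cup\Def(d,\ell)$ and $\Gamma'\cup\Def(d,m)$ have the same world views. The first arises by Detachment from $\Gamma+(\K\ell\lr\K m)$, and the second from $\Gamma+(\K m\lr\K m)$. Erasing $d$, we obtain $\Sem(\Gamma+(\K\ell\lr\K m))=\Sem(\Gamma)$.

(c) If $d$ occurs in none of $\Gamma$, $\beta$ and $W$, then $W[d:=\beta]=W$, and Detachment gives
\begin{equation}\label{nulldef}
\Gamma\ \sim_W\ \Gamma\cup\Def(d,\beta).
\end{equation}
Given $\Pi$, choose a fresh $d$ for which the hypothesis holds. Apply (\ref{nulldef}) to $\Pi+\varphi$ and to $\Pi+(\varphi\wedge\psi)$. The two resulting programs are related by $\sim_W$, by the hypothesis applied to $\Pi\cup\{d\ar\no\no d\}$.
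\end{proof}

By (a), we can reason propositionally with $\vdash_W$, and we do so without further mention.

Call an atom \emph{null} in $W$ if it is false throughout $W$, and put $W_0=\{\emptyset\}$. The next proposition lets us compute a filter on very small bottoms and then use it on all bottoms. For nonempty $s\subseteq X$, let
\[ \theta_s=\bigwedge_{x\in X\setminus s}\neg x\ \wedge\bigwedge_{x,y\in s}(x\lr y). \]
Let $B_s$ consist of the choice rules for $X$ and constraints that express $\theta_s$, so that $\AS(B_s)=\{\emptyset,s\}$.

\begin{proposition}\label{probe}
Let $(T,X)$ be a top with $W_0\in\Sem(T[W_0])$. Let $f_T$ be the formula expressed by its filter $C(W_0,W_0)$, which is true in $\emptyset$.
\begin{itemize}
\item[(a)] If all atoms of $X$ and of $T$ are null in $W$, then $B\cup T\sim_W B+f_T$ for every bottom $B$.
\item[(b)] If $B_s\cup T\sim_{W_0}B_s$, then $s$ satisfies $f_T$.
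\end{itemize}
\end{proposition}

\begin{proof}
(a) In the equation of TDF, such a $W$ can only arise from $V=W_T=W_0$ and $W_B=W$.

(b) Otherwise $\AS(B_s+f_T)=W_0$. By Supra-ASP and (a), $W_0$ is then a world view of $B_s\cup T$, and hence of $B_s$. But $\AS(B_s)\neq W_0$.
\end{proof}

Let $\N$ be either $\mathbf K$ or $\mathbf M$. In both cases, the literal $\N a$ is false in a view where $a$ is null. For the top $\{\bot\ar\N a\}$ with interface $\{a\}$, the formula $f_T$ is equivalent to $\top$ or to $\neg a$. By Proposition~\ref{probe}(a) and invariance under renaming, one of the following holds for all views $W$, all atoms $a$ null in $W$, and all programs $\Pi$:
\begin{itemize}
\item $\Pi+\neg\N a\sim_W\Pi$. We call $\N$ \emph{passive}. Then $\vdash_W\neg\N a$.
\item $\Pi+\neg\N a\sim_W\Pi+\neg a$. We call $\N$ \emph{active}. Using $\Pi+\neg a$ and $\Pi+\neg\N a$ in place of $\Pi$, we get
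\begin{equation}\label{active}
\neg a\vdash_W\neg\N a\qquad\text{and}\qquad\neg\N a\vdash_W\neg a.
\end{equation}
\end{itemize}

The premises in (\ref{active}) are constraints on the entire program, and we have no deduction theorem for $\vdash_W$. The central step of the proof is that (\ref{active}) can nevertheless be strengthened to an equivalence.

\begin{proposition}\label{core}
If $\N$ is active and $a$ is null in $W$, then $\vdash_W\N a\lr a$.
\end{proposition}

\begin{proof}
All atoms named in this proof are null in the view at hand, and the auxiliary atoms $c,e,e'$ are chosen distinct from each other and from $a$. For an objective formula $\sigma$, let $\sigma^{\N}$ result from replacing each atom $x$ by $\N x$.

\medskip\noindent
\emph{Step 1: if $\sigma$ is objective and true in $\emptyset$, then $\sigma\vdash_W\sigma^{\N}$.}

Let $X=\Atoms(\sigma)$, and let $T$ consist of constraints that express $\sigma^{\N}$ and mention only subjective atoms over $X$. Since $\sigma$ is true in $\emptyset$, we have $W_0\in\Sem(T[W_0])$.

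Let $s\subseteq X$ be a nonempty model of $\sigma$. By (\ref{active}) and Congruence, $\theta_s\vdash_{W_0}\theta_s^{\N}$. The only models of $\theta_s$ over $X$ are $\emptyset$ and $s$, so $\theta_s$ entails $\sigma$ propositionally. By substitution, $\theta_s^{\N}$ entails $\sigma^{\N}$. Therefore $B_s\cup T\sim_{W_0}B_s$, and $s$ satisfies $f_T$ by Proposition~\ref{probe}(b).

Thus $\sigma$ entails $f_T$. By Proposition~\ref{probe}(a), for every $\Pi$,
\[ \Pi+\sigma+\sigma^{\N}\ \sim_W\ \Pi+\sigma+f_T\ \sim_W\ \Pi+\sigma. \]

\noindent
\emph{Step 2: $(e\lr\N a)\vdash_W(\N e\to\N a)$.}

Let $\tau$ be the formula $(\N e\wedge\N e')\to\N a$. Consider the top
\[ T=\Def(e',\N a)\ \cup\ \{\bot\ar\N e,\ \N e',\ \overline{\N a}\} \]
with interface $X=\{a,e\}$ and local atom $e'$. Its last constraint expresses $\tau$. In $T[W_0]$, that constraint has $\bot$ in its body and can be deleted by Proposition~\ref{flat}. What remains is objective and has the single answer set $\emptyset$. So $W_0\in\Sem(T[W_0])$.

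For each nonempty $s\subseteq X$, we have $\theta_s\wedge(e'\lr\N a)\vdash_{W_0}\tau$:
\begin{itemize}
\item if $s=\{a\}$, then $\neg e$ gives $\neg\N e$ by (\ref{active});
\item if $s=\{e\}$, then $\neg a$ gives $\neg\N a$ by (\ref{active}), hence $\neg e'$, hence $\neg\N e'$ by (\ref{active}) again;
\item if $s=\{a,e\}$, then $e\lr a$ gives $\N e\lr\N a$ by Congruence.
\end{itemize}
Together with (\ref{nulldef}), this yields $B_s\cup T\sim_{W_0}B_s\cup\Def(e',\N a)\sim_{W_0}B_s$. By Proposition~\ref{probe}(b), $f_T$ is a tautology.

Now let $\Gamma=\Pi+(e\lr\N a)$ for an arbitrary $\Pi$, and choose $e'$ outside $\Gamma$ and $W$. Then
\begin{align*}
\Gamma\ &\sim_W\ (\Gamma\cup\Def(e',\N a))+\tau\\
&\sim_W\ (\Gamma\cup\Def(e',\N a))+(\N e\to\N a)\\
&\sim_W\ \Gamma+(\N e\to\N a).
\end{align*}
The first line is Proposition~\ref{probe}(a). For the second, the constraints present entail $e\lr e'$. By Congruence we may add $\N e\lr\N e'$, under which $\tau$ is equivalent to $\N e\to\N a$. The third line is (\ref{nulldef}).

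\medskip\noindent
\emph{Step 3: $\vdash_W\N a\to a$.}

Take as premises $e\lr\N a$ and $c\lr(e\wedge\neg a)$. From the first, Step~2 gives $\N e\to\N a$. From the second, Step~1 gives $\N c\lr(\N e\wedge\neg\N a)$. Hence $\neg\N c$, and then $\neg c$ by (\ref{active}). So $e\to a$, and therefore $\N a\to a$. Discharge first $c$ and then $e$.

\medskip\noindent
\emph{Step 4: $\vdash_W a\to\N a$.}

Take as premise $c\lr(a\wedge\neg\N a)$. It entails $c\to a$, so Step~1 gives $\N c\to\N a$. Step~3, applied to $c$, gives $\N c\to c$, and hence $\N c\to\neg\N a$. So $\neg\N c$, and then $\neg c$ by (\ref{active}). Therefore $a\to\N a$. Discharge $c$.
\end{proof}

We can now state the classification.

\begin{theorem}[Classification]\label{main}
Let $\Sem$ satisfy the basic laws and TDF. There is a unique pair $(u,v)\in\{0,1\}^2$ such that:
\begin{itemize}
\item[(a)] for every program $\Pi$, every set $C$ of constraints and every view $W$,
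\[ W\in\Sem(\Pi\cup C)\quad\text{iff}\quad W\in\Sem(\Pi\cup C^W_{uv}); \]
\item[(b)] $\Sem(\Pi)=\R_{uv}(\Pi)$ for every tight program $\Pi$.
\end{itemize}
Each of the four pairs arises from some such semantics.
\end{theorem}

\begin{proof}
Put $u=1$ iff $\mathbf M$ is active, and $v=1$ iff $\mathbf K$ is active. We first show that, for every view $W$ and every simple literal $\ell$,
\begin{equation}\label{value}
\vdash_W\ \K\ell\lr(\K\ell)^W_{uv}.
\end{equation}

Suppose that $\ell$, with atom $a$, is undecided in $W$. Apply TDF to $T=\{\bot\ar\K\ell\}$ with interface $\{a\}$. Here $V=W|_{\{a\}}=\{\emptyset,\{a\}\}$ and $\Sem(T[V])=\{W_0\}$. The filter is satisfied by both members of $V$, so it is a tautology. Hence $\vdash_W\neg\K\ell$.

Suppose that $\ell$ is false throughout $W$, and take the premise $d\lr\ell$ with $d$ fresh. Congruence gives $\K\ell\lr\K d$. If $v=0$, we have $\neg\K d$, and so $\neg\K\ell$. If $v=1$, Proposition~\ref{core} gives $\K d\lr d$, and so $\K\ell\lr\ell$. Discharge $d$.

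Suppose that $\ell$ is true throughout $W$, and take the premise $d\lr\overline\ell$ with $d$ fresh. Congruence gives $\K\ell\lr\K\no d$, that is, $\K\ell\lr\neg\M d$. If $u=0$, we have $\neg\M d$, and so $\K\ell$. If $u=1$, Proposition~\ref{core} gives $\M d\lr d$, and so $\K\ell\lr\ell$. Discharge $d$. This proves (\ref{value}).

For (a), add the equivalences (\ref{value}) for the subjective atoms of $C$ to both programs. In their presence $C$ and $C^W_{uv}$ are propositionally equivalent, so Proposition~\ref{flat} applies.

For (b), use Detachment to replace, one after the other, all subjective atoms of the tight program $\Pi$ by fresh atoms. In the resulting program $\Pi^*$, subjective literals occur only in constraints. By (a) and Supra-ASP, a view $W$ belongs to $\Sem(\Pi^*)$ iff $W=\AS((\Pi^*)^W_{uv})$. So $\Sem(\Pi^*)=\R_{uv}(\Pi^*)$. Both semantics satisfy Detachment, and erasing the fresh atoms gives $\Sem(\Pi)=\R_{uv}(\Pi)$.

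The pair is unique because $\Pi_0$ and $\Pi_1$ separate the four semantics. All four pairs arise by Proposition~\ref{exist}.
\end{proof}

\begin{corollary}[Dichotomy]\label{dichotomy}
Let $\Sem$ satisfy the basic laws and TDF, and suppose that $\{\{q\}\}\notin\Sem(\Pi_1)$. On tight programs, $\Sem$ coincides with K15 if $\Pi_0$ has a world view, and with G91 otherwise. In particular, every semantics that satisfies the basic laws and ESP coincides with G91 on tight programs.
\end{corollary}

\begin{proof}
The hypothesis on $\Pi_1$ gives $v=0$, and $\Pi_0$ decides $u$. Under ESP, the only possible world view of either program is $\{\{p\},\{q\}\}$, so $u=v=0$.
\end{proof}

One might hope for a top that discards answer sets only when its constraints demand it. Under our hypotheses this is impossible.

\begin{corollary}[Pruning cannot be minimal]\label{nominimal}
Let $\Sem$ satisfy the basic laws and TDF, and let $\Sem(\Pi_0)\neq\emptyset$. Let $B_3$ be an objective program with answer sets $\{x\}$, $\{y\}$ and $\{x,y\}$, and let
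\[ T_{=}=\{\bot\ar\K x,\no\K y,\quad \bot\ar\K y,\no\K x\}. \]
Then $\{\{x,y\}\}\in\Sem(B_3\cup T_{=})$, although the world view of $B_3$ already satisfies $T_{=}$.
\end{corollary}

\begin{proof}
We have $u=1$, so the reduct of $T_=$ with respect to $\{\{x,y\}\}$ expresses $x\lr y$.
\end{proof}

\subsection{A Characterization of K15}

To reach positive recursion through $\mathbf K$, we add two properties. The first says that $\mathbf K$ distributes over conjunction. Since the language has no formulas under $\mathbf K$, the conjuncts are named by rules.

\begin{property}[Distribution]
Let $b,c$ be distinct atoms not in $\Pi$, and let $\Delta$, $\beta_b$, $\beta_c$ be as in Proposition~\ref{facts}(c). Suppose that $\beta_b\wedge\beta_c$ is HT-equivalent to the atom $a$, and that $\Pi'$ results from $\Pi$ by replacing one body literal $\K a$ by the pair $\K b,\K c$. Then
\[ \Sem(\Pi'\cup\Delta)=\{W[b:=\beta_b][c:=\beta_c]\mid W\in\Sem(\Pi)\}. \]
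\end{property}

The second is the tailoring step of \citet{CF23}, restricted to the case where a constraint requires $\K a$ outright.

\begin{property}[Top-down Influence]
Let $r_a$ be the constraint $\bot\ar\no\K a$, and let $\Pi'$ result from $\Pi$ by replacing every occurrence of $\K a$ by $a$. Then $\Sem(\Pi\cup\{r_a\})=\Sem(\Pi'\cup\{r_a\})$.
\end{property}

\begin{theorem}[Characterization of K15]\label{k15}
A semantics satisfies the basic laws, TDF, Distribution and Top-down Influence if and only if it coincides with K15 on all programs.
\end{theorem}

\begin{proof}
\emph{If part.} By Proposition~\ref{exist}, only the two new properties need to be checked.

For Distribution, let $W$ be a view without $b$ and $c$, and let $W'=W[b:=\beta_b][c:=\beta_c]$. Then $\K a$ holds in $W$ iff both $\K b$ and $\K c$ hold in $W'$. If they hold, the affected rule has $a$ in one reduct and $b,c$ in the other. If not, it has $\bot$ in its body in both reducts and can be deleted. In either case, Proposition~\ref{facts}(c) shows that the answer sets of $(\Pi'\cup\Delta)^{W'}$ are the extensions of those of $\Pi^W$. Moreover, every answer set of any reduct of $\Pi'\cup\Delta$ satisfies $b\lr\beta_b$ and $c\lr\beta_c$, because answer sets are supported models. So every world view of $\Pi'\cup\Delta$ has the form $W'$.

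For Top-down Influence, the two reducts coincide if $a$ is true throughout $W$. Otherwise both contain $\bot\ar\top$.

\emph{Only if part.} Let $(u,v)$ be the pair given by Theorem~\ref{main}. We determine it by means of tight programs.

Let $\Pi=\{p\,|\,q,\ s\ar\K p,\ \bot\ar\no s\}$. If we replace $\K p$ by $p$ and add $r_p$, then $\{\{p,s\}\}$ is a world view under every $\R_{uv}$. By Top-down Influence, it is a world view of $\Pi\cup\{r_p\}$. For $u=0$ the reduct of this program would also have the answer set $\{q,s\}$. So $u=1$.

Next let $\Pi=\{p\,|\,q,\ s\,|\,t,\ \bot\ar\K p\}$. If $v=1$, then $W=\{\{q,s\},\{q,t\}\}$ is a world view. Apply Distribution with
\[ \Delta=\{b\ar p,\quad b\ar s,\quad c\ar p,\quad c\ar\no s\}, \]
which is allowed since $(p\vee s)\wedge(p\vee\neg s)$ is HT-equivalent to $p$. In the extension of $W$, both $b$ and $c$ are undecided. The reduct then has answer sets that contain $p$, so the extension is not a world view. This contradiction shows that $v=0$. Thus $\Sem$ agrees with K15 on tight programs.

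Now let $\Pi$ be arbitrary, and let $W$ be a view over its atoms. Take a body literal of the form $\K a$, with $a$ an atom. For fresh $b$ and $c$, put
\[ \Delta=\{b\ar a,\quad b\ar\no a,\quad c\ar\no\no a\}. \]
The formula $(a\vee\neg a)\wedge\neg\neg a$ is HT-equivalent to $a$. Let $\Gamma_1$ result from $\Pi\cup\Delta$ by replacing the chosen literal by $\K b,\K c$, and let $\Gamma_2$ result by replacing it by $b,\K c$. Put $W'=W[b:=\top][c:=a]$. By Distribution, $W\in\Sem(\Pi)$ iff $W'\in\Sem(\Gamma_1)$.

The rules of $\Delta$ classically entail $b$, and $b$ is true throughout $W'$. So Objective Replacement and Theorem~\ref{main}(a) give, for $i=1,2$,
\[ \Gamma_i\ \sim_{W'}\ \Gamma_i\cup\{\bot\ar\no b\}\ \sim_{W'}\ \Gamma_i\cup\{r_b\}. \]
By Top-down Influence, $\Sem(\Gamma_1\cup\{r_b\})=\Sem(\Gamma_2\cup\{r_b\})$. Therefore $W\in\Sem(\Pi)$ iff $W'\in\Sem(\Gamma_2)$.

The new literal $\K c$ is non-recursive, because no edge leaves $c$. Repeating the step for every body literal $\K a$ of the original program, we obtain a tight program $\Pi^*$ and a view $W^*$ such that $W\in\Sem(\Pi)$ iff $W^*\in\Sem(\Pi^*)$. Neither $\Pi^*$ nor $W^*$ depends on $\Sem$. By the if part, the same equivalence holds for K15. The two semantics agree on $\Pi^*$, and hence on $\Pi$.
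\end{proof}

\subsection{The Role of the Hypotheses}

\paragraph{Tightness.}
Modify the K15-reduct so that a true $\K a$ is replaced by $\no\no a$, a variant discussed by \citet{Su21}. The proof of Proposition~\ref{exist} applies unchanged, and Distribution follows as above from Proposition~\ref{facts}(b,c). This semantics agrees with K15 on tight programs, by Proposition~\ref{facts}(b). But it gives $\{p\ar\K p,\ \bot\ar\no p\}$ the world view $\{\{p\}\}$, which K15 does not. So tightness cannot be dropped from Theorem~\ref{main}(b), nor Top-down Influence from Theorem~\ref{k15}.

\paragraph{Detachment.}
The G11-reduct is like that of K15, except that a false literal $\no\K\ell$ is replaced by $\bot$. G11 satisfies Supra-ASP, Objective Replacement and TDF, by the proofs given for $\R_{uv}$. It rejects $\{\{p\}\}$ for $\Pi_0$, which would require $u=0$. It accepts $\{\{p,s\}\}$ for $\{p\,|\,q,\ s\ar\K p,\ \bot\ar\no s\}$, which would require $u=1$. So G11 violates Detachment, and this law cannot be dropped from Theorem~\ref{main}.

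\paragraph{Splitting.}
S16 keeps those K15 world views that satisfy a $\subseteq$-minimal set of the subjective atoms of the program. It does not inherit TDF from K15. Let $B_1$ and $B_2$ be objective programs with $\AS(B_1)=\{\{x\},\{x,y\}\}$ and $\AS(B_2)=\{\{y\},\{x,y\}\}$. Under S16, $V=\{\{x,y\}\}$ is a world view of both $B_1\cup T_=$ and $B_2\cup T_=$. A filter for $V$ would thus exclude both $\{x\}$ and $\{y\}$, and would make $V$ a world view of $B_3\cup T_=$. But the only S16 world view of that program is $\AS(B_3)$.

Finally, TDF does not follow from the other hypotheses of either theorem. Using K15-reducts, let $W\in\Sem_{\max}(\Pi)$ iff $W\subseteq\AS(\Pi^W)$ and there is no \emph{witness} against $W$, meaning a view $Z\supsetneq W$ with $Z\setminus W\subseteq\AS(\Pi^Z)$. This imitates the minimal knowledge models of \citet{ST94}.

Supra-ASP and Objective Replacement are immediate. The arguments for Distribution and Top-down Influence compare reducts with respect to arbitrary views, so they apply to $Z$ as well as to $W$. The same is true of Detachment for objective $\beta$. If $\beta$ is not objective, then $d$ occurs in no subjective literal, and the reduct does not depend on which members of a view contain $d$. By (\ref{detred}), a witness $Z$ against $W$ then gives the witness
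\[ W[d:=\beta]\ \cup\ \{I[d:=\beta^Z]\mid I\in Z\setminus W\} \]
against $W[d:=\beta]$. Conversely, erasing $d$ from a witness $Z'$ against $W[d:=\beta]$ gives a witness against $W$: if the result were $W$ itself, then (\ref{detred}) would give $Z'\subseteq W[d:=\beta]$.

So $\Sem_{\max}$ has all the properties listed in Theorem~\ref{k15} other than TDF. It accepts $\{\{p\}\}$ for $\Pi_0$, but it rejects $\{\{x,y\}\}$ for $B_3\cup T_=$, with witness $\AS(B_3)$. It therefore differs from every $\R_{uv}$ on tight programs.

\section{Conclusions}\label{conclusions}

We have determined how a semantics that obeys the basic laws of ASP and splits top-down must treat tight programs. Although the top is free to choose its filters, only four behaviors are possible. Once the unwanted world view $\{\{q\}\}$ of $\Pi_1$ is excluded, the choice between G91 and K15 is settled by the single program $\Pi_0$. With Distribution and Top-down Influence, K15 is the only possibility on all programs. The semantics that Costantini and Formisano selected for their study is thus singled out, under these laws, by their two ideas of top-down splitting and top-down influence.

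The results also show what a new proposal must give up. A semantics that extends ASP, respects strong equivalence of objective rules, and prunes in $\Pi_0$ but never needlessly, has to abandon either Detachment or TDF.

Three questions remain open. We have not classified the possible treatments of positive recursion in the absence of Top-down Influence, which is where foundedness \citep{Cabalar20} enters. We do not know how many semantics join G11 when Detachment is weakened. Lastly, one could let the top offer several alternative filters for the same world view, a case that our proof does not cover.

\end{document}
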